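\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}

\begin{document}
\begin{frontmatter}

\title{When Do Market Frictions Reduce Risk?\\ Symmetric Equilibria of the Competition for Risk Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Competition for Risk game, identical firms choose their failure probabilities, failure carries a positive penalty, and the riskiest survivor wins a reward. Numerical experiments with two firms suggest that market frictions lower risk and raise payoffs. We study these claims for the symmetric equilibria of every anonymous rule that gives the reward to a survivor.
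Our main theorem holds for any number of firms whose failures are positively dependent through a common factor: no such rule produces more average risk than the frictionless market.
For two firms with Gaussian correlation $\rho\in(-1,1)$, we determine exactly when each claim holds. The frictionless market maximizes average risk if and only if $\rho\ge0$, and it minimizes payoffs if and only if $\rho\le0$. When $\rho>0$, a suitable ceiling on risk has an equilibrium in which each firm is safer but joint failure is more likely. Under small logistic frictions, both two-firm claims hold for every such $\rho$, with effects of the same order as the friction.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Banks and insurers attract customers with offers that make their own failure more likely. Whether sharper competition makes them more fragile is an old question, and the answer varies from one model to another \citep{keeley,boyd,martinez}. A regulator rarely knows how customers actually choose, so an answer that does not depend on this would be valuable.

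The Competition for Risk (CfR) game of \citet{abraham} isolates the question. Each player picks a failure probability, and the surviving player who took the most risk is rewarded. Abraham solves the game for independent failures. He then adds logistic frictions and Gaussian correlation to the two-player game, and finds numerically that frictions decrease the average risk and increase the payoff, along an almost straight line. These findings support his discussion of transparency and contract transferability, but they are not proved.

We compare the frictionless market with all other anonymous ways of choosing among survivors. Players are identical, the penalty is positive, and we consider symmetric equilibria throughout. With independent failures, the comparison is a short accounting argument. With correlated failures, the total payoff depends on the whole distribution of risk levels, and each of the two findings can fail.

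We start with two players and Gaussian correlation $\rho\in(-1,1)$. An exact identity splits the effect of a friction into two terms (Theorem~\ref{thm:identity}). The first is a rent, which lowers risk and raises payoffs. The second arises because a safer survivor is sometimes preferred to a riskier one, and it has the sign of $\rho$. It follows that the finding on risk holds for all frictions exactly when $\rho\ge0$, and the finding on payoffs exactly when $\rho\le0$ (Theorem~\ref{thm:dichotomy}). For small logistic frictions the rent dominates, and both findings hold (Theorem~\ref{thm:logit}).

We then turn to multiple players and prove our main result (Theorem~\ref{thm:main}). If failures are positively dependent through a common factor, the frictionless market has the highest average risk, for every number of players and every positive penalty. The proof never computes an equilibrium. It combines a feasibility constraint from auction theory with a rescaling of the frictionless strategy and a bound on the number of survivors.

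\section{A model of competition for risk with arbitrary frictions}

\subsection{Description}

There are $n\ge2$ players. Player $i$ chooses a risk $r_i\in[0,1]$ and fails if $f_i<r_i$. The shocks $f_i$ are uniform on $[0,1]$ and independent of the players' choices. A player who fails pays $P>0$. If there are survivors, one of them receives a reward of $1$. We write $c:=1+P$.

\begin{definition}
A \emph{choice rule} assigns to each profile of risks and each nonempty set of survivors a probability distribution over these survivors. It is measurable and does not depend on the names of the players.
\end{definition}

The \emph{frictionless} rule picks the survivor with the highest risk and breaks ties uniformly. The \emph{logistic} rule with friction $\tau>0$ picks survivor $i$ with probability proportional to $e^{r_i/\tau}$. For two players, this is the rule of \citet{abraham}. The definition also covers other noise distributions, inattentive customers and coarse ratings.

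In the \emph{Gaussian model}, $f_i=\Phi(z_i)$, where the $z_i$ are jointly normal with mean $0$, variance $1$ and common correlation $\rho$.

\begin{definition}\label{def:positive}
Failures are \emph{positively dependent} if
\begin{enumerate}
\item[(i)] the $f_i$ are independent and identically distributed conditionally on a common factor $Z$, and
\item[(ii)] for every bounded nondecreasing $g$, the function $t\mapsto\E[g(f_2,\dots,f_n)\mid f_1=t]$ is nondecreasing.
\end{enumerate}
\end{definition}

The Gaussian model with $0\le\rho\le1$ qualifies. For (i), write $z_i=\sqrt\rho\,Z+\sqrt{1-\rho}\,\varepsilon_i$ with independent normal variables. For (ii), note that given $z_1$, the other coordinates form a fixed normal vector shifted by $\rho z_1$.

In the rest of this section, either failures are positively dependent, or $n=2$ and the model is Gaussian with $|\rho|<1$.

\subsection{Two constraints on an equilibrium}

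Fix a choice rule and a symmetric Nash equilibrium $\mu$, with payoff $u$ and average risk $\bar r$. Risk $0$ earns at least $0$ and risk $r$ earns at most $1-cr$. Hence $u\ge0$, and $\mu$ is concentrated on $[0,1/c]$. We put $v:=u+P$.

Let $s$ be the nondecreasing quantile function of the survival probability $1-r$ under $\mu$. We may suppose that each player draws an independent uniform \emph{label} $a\in[0,1]$ and plays $1-s(a)$. Low labels take high risks. We write
$$M(p):=\int_0^p s(a)\,da,\qquad\text{so that } M(1)=1-\bar r.$$

For any measurable $h:[0,1]\to[0,1]$, let $N(h)$ be the number of survivors when a player with label $a$ plays $1-h(a)$. Let $G(h):=\Pr[N(h)\ge1]$, and let $h^p$ be equal to $h$ on $[0,p]$ and to $0$ elsewhere. Thus $G(s^p)$ is the probability that some player with label at most $p$ survives. We define the \emph{rent} $\eta$ and the \emph{slack} $\Gamma$ by
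\begin{align}
\eta&:=u-\Pr[\text{players }2,\dots,n\text{ all fail}],\label{eq:rent}\\
\Gamma(p)&:=\tfrac1n G(s^p)+PM(p)-vp.\label{eq:slack}
\end{align}

\begin{proposition}\label{prop:constraints}
We have $\eta\ge0$, with strict inequality if the rule gives every survivor a positive probability. Moreover, $n\Gamma(p)$ is the probability that some label at most $p$ survives while the winner has a label above $p$. In particular, $\Gamma\ge0$ and $\Gamma(0)=\Gamma(1)=0$.
\end{proposition}

\begin{proof}
A player who deviates to risk $0$ never fails, and wins whenever all rivals fail. Some rival survives with positive probability, which gives the strict inequality.

Almost every label $a$ earns $u$, so it wins with probability $u+P(1-s(a))=v-Ps(a)$. The probability that the winner has a label at most $p$ is therefore $n(vp-PM(p))$. Subtracting it from $G(s^p)$ gives $n\Gamma(p)$.
\end{proof}

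The inequality $\Gamma\ge0$ is the analogue of the feasibility condition of \citet{border} for auctions.

\subsection{Nash equilibrium without frictions}

\begin{proposition}\label{prop:frictionless}
The frictionless game has a symmetric equilibrium. Every such equilibrium is atomless, has support $[0,r_{max}]$ with $c(1-r_{max})=v$, and satisfies $\eta=0$ and $\Gamma\equiv0$.
\end{proposition}

\begin{proof}
See \ref{app:frictionless}.
\end{proof}

We fix one such equilibrium $\mu_0$ and give the index $0$ to everything attached to it. The function $s_0$ is continuous and strictly increasing, from $v_0/c$ to $1$. Our results will also show that $\mu_0$ is unique.

\begin{remark}
With independent failures, $\Gamma(1)=0$ reads
$$\bar r^{\,n}+n\bar r^{\,n-1}+nP\bar r=1-n\eta.$$
Hence $\bar r\le\bar r_0$. With correlated failures, the probabilities of joint failure are no longer functions of $\bar r$, and this argument does not apply.
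\end{remark}

\section{Market frictions with two players}

In this section, $n=2$ and the model is Gaussian with $|\rho|<1$. The rent is $\eta=u-\bar r$, and $u_0=\bar r_0$.

\subsection{An exact decomposition}

\begin{theorem}\label{thm:identity}
For every choice rule and every symmetric equilibrium, there are numbers $\Lambda\in[1/c,1/P]$ and $X$ such that
\begin{equation}\label{eq:identity}
\bar r_0-\bar r=\frac{\Lambda\eta+X}{1+\Lambda},\qquad u-u_0=\frac{\eta-X}{1+\Lambda},
\end{equation}
and $|X|\le\max\Gamma/P$. If $\rho=0$ or $\Gamma\equiv0$, then $X=0$. Otherwise $X$ is nonzero and has the sign of $\rho$.
\end{theorem}

\begin{proof}
Let $K(x,y)$ be the probability that both players survive when their survival probabilities are $x$ and $y$. It is symmetric, and on $(0,1)^2$
$$\partial_1K(x,y)=\Phi\left(\frac{\Phi^{-1}(y)-\rho\,\Phi^{-1}(x)}{\sqrt{1-\rho^2}}\right).$$
By inclusion and exclusion, \eqref{eq:slack} becomes
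\begin{equation}\label{eq:two}
\Gamma(p)+vp=cM(p)-\frac12\int_0^p\!\!\int_0^pK(s(a),s(b))\,db\,da.
\end{equation}
Put $\delta:=s-s_0$. For $a,b\in(0,1)$, let
$$k(a,b):=\int_0^1\partial_1K\big(s_0(a)+\xi\delta(a),\,s_0(b)+\xi\delta(b)\big)\,d\xi\in[0,1].$$
For $\xi<1$, the function $s_0+\xi\delta$ is strictly increasing and maps $(0,1)$ into $(0,1)$. Hence $k$ is strictly decreasing in $a$ if $\rho>0$, constant in $a$ if $\rho=0$, and strictly increasing in $a$ if $\rho<0$. We also have
$$K(s(a),s(b))-K(s_0(a),s_0(b))=k(a,b)\delta(a)+k(b,a)\delta(b).$$
Subtracting the frictionless version of \eqref{eq:two} therefore gives
\begin{equation}\label{eq:difference}
\Gamma(p)+(u-u_0)p=c\int_0^p\delta(a)\,da-\iint_{\max(a,b)\le p}k(a,b)\delta(a)\,db\,da.
\end{equation}

We integrate this equation against the solution $\ell$ of
\begin{equation}\label{eq:weight}
\ell(a)=\frac1c\left(1+\int_0^1k(a,b)\,\ell(\max(a,b))\,db\right).
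\end{equation}
The right side defines a contraction of ratio $1/c$ on bounded measurable functions, so there is a unique bounded solution. Iterating from $0$ shows that $1/c\le\ell\le1/P$. The iterates are nonincreasing if $\rho\ge0$ and nondecreasing if $\rho\le0$, and so is $\ell$. If $\rho\ne0$, then \eqref{eq:weight} shows that $\ell$ is strictly monotone.

Both sides of \eqref{eq:difference} are distribution functions of signed measures. Integrating $\ell$ against them, with $\Lambda:=\int_0^1\ell$, we get
\begin{align*}
\int\ell\,d\Gamma+\Lambda(u-u_0)&=\int_0^1\delta(a)\left(c\ell(a)-\int_0^1k(a,b)\ell(\max(a,b))\,db\right)da\\
&=\int_0^1\delta(a)\,da=\bar r_0-\bar r.
\end{align*}
The function $\Gamma$ is Lipschitz, nonnegative and zero at both ends. Thus $X:=\int\ell\,d\Gamma=-\int\Gamma\,d\ell$ has the stated sign and size. Finally, $u_0=\bar r_0$ gives $(\bar r_0-\bar r)+(u-u_0)=\eta$. Solving these two linear equations yields \eqref{eq:identity}.
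\end{proof}

\begin{remark}
If the left side of \eqref{eq:difference} vanishes for all $p$, taking total variations gives $c\int|\delta|\le\int|\delta|$, so $\delta=0$ almost everywhere. By \eqref{eq:identity}, this applies to every symmetric frictionless equilibrium. Hence $\mu_0$ is unique.
\end{remark}

\subsection{Correlation between risks}

To isolate the term $X$, we need a friction that leaves no rent. Let $C(r)$ be the probability that both players fail when both take risk $r$. Let $r^*\in(0,1)$ be the unique solution of
$$2cr^*+C(r^*)=1.$$
The \emph{ceiling rule} picks the survivor with the highest value of $\min(r_i,r^*)$ and breaks ties uniformly. Under this rule, risk beyond $r^*$ attracts no further customers.

\begin{theorem}\label{thm:dichotomy}
Consider two players in the Gaussian model, with $P>0$ and $|\rho|<1$.
\begin{enumerate}
\item[(a)] The inequality $\bar r\le\bar r_0$ holds in all symmetric equilibria of all choice rules if and only if $\rho\ge0$.
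\item[(b)] The inequality $u\ge u_0$ holds in all symmetric equilibria of all choice rules if and only if $\rho\le0$.
\item[(c)] The profile $(r^*,r^*)$ is an equilibrium of the ceiling rule. If $\rho>0$, it has a strictly lower average risk, a strictly lower payoff and a strictly higher probability of joint failure than $\mu_0$. If $\rho<0$, all three inequalities are reversed.
\end{enumerate}
\end{theorem}

\begin{proof}
The ``if'' parts of (a) and (b) follow from Theorem~\ref{thm:identity} and $\eta\ge0$. The ``only if'' parts follow from (c).

At $(r^*,r^*)$, each player earns $\frac12(1-C(r^*))-Pr^*=r^*$. A player who takes less risk wins only if the rival fails, and so earns at most $r^*$. A player who takes more risk only fails more often. This is therefore an equilibrium, and $\eta=0$.

When both players survive, the higher label wins half of the time. Thus $\Gamma>0$ on $(0,1)$, and $X$ has the sign of $\rho$. By \eqref{eq:identity}, both $\bar r-\bar r_0$ and $u-u_0$ equal $-X/(1+\Lambda)$. In any symmetric equilibrium, $\Gamma(1)=0$ gives
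\begin{equation}\label{eq:joint}
\Pr[\text{both players fail}]=1-2c\bar r-2\eta,
\end{equation}
which proves the last comparison.
\end{proof}

\subsection{Logistic frictions}

The logistic rule has $\eta>0$. By Theorem~\ref{thm:identity}, every level of friction strictly lowers the average risk if $\rho\ge0$, and strictly raises the payoff if $\rho\le0$. For small frictions, the sign of $\rho$ does not matter.

\begin{theorem}\label{thm:logit}
Consider two players in the Gaussian model, with $P>0$ and $|\rho|<1$. There are positive constants $C_1,C_2,\tau_0,\Lambda_0$, depending only on $P$ and $\rho$, such that every symmetric equilibrium of the logistic rule with $0<\tau<\tau_0$ satisfies
$$C_1\tau\le\bar r_0-\bar r\le C_2\tau,\qquad C_1\tau\le u-u_0\le C_2\tau.$$
Moreover, $(\bar r_0-\bar r)/(u-u_0)\to\Lambda_0$ as $\tau\to0$.
\end{theorem}

\begin{proof}
See \ref{app:logit}, where we show that $\eta$ has order $\tau$ while $X=O(\tau^2)$.
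\end{proof}

Near $\tau=0$, the pair $(\bar r,u)$ thus moves along a line to first order, in agreement with the experiments of \citet{abraham}.

\section{Generalization to multiple players}

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $P>0$, and suppose that failures are positively dependent in the sense of Definition~\ref{def:positive}. Then every symmetric equilibrium of every choice rule satisfies
$$\bar r\le\bar r_0.$$
The inequality is strict if $u>u_0$ or $\eta>0$. In particular, it is strict under the logistic rule for every $\tau>0$. If $u\ge u_0$, then also $\int\psi\,d\mu\le\int\psi\,d\mu_0$ for every continuous increasing convex function $\psi$.
\end{theorem}

The difficult case is $u<u_0$, which does occur by Theorem~\ref{thm:dichotomy}. A lower payoff relaxes the constraint $\Gamma\ge0$, so it leaves room for more risk at the top of the distribution. We have to show that this is always offset elsewhere. Failures are positively dependent throughout this section.

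\subsection{Comparison with the frictionless strategy}

We regard functions $h,\tilde h:[0,1]\to[0,1]$ as random variables. We write $h\preceq\tilde h$ if $\int\psi(h)\le\int\psi(\tilde h)$ for all continuous convex $\psi$, that is, if $\tilde h$ is a mean-preserving spread of $h$.

We recall a standard criterion \citep[Chapters 3 and 4]{shaked}. Suppose that $h$ and $\tilde h$ are nondecreasing on $[0,p]$ and that $\int_0^ah\ge\int_0^a\tilde h$ for all $a\le p$. Then $\int_0^p\psi(h)\ge\int_0^p\psi(\tilde h)$ for all continuous nondecreasing concave $\psi$. If in addition $\int_0^ph=\int_0^p\tilde h$, then $h^p\preceq\tilde h^p$.

Besides $G$, we use the expected number of survivors beyond the second,
$$V(h):=\E\,(N(h)-2)_+.$$

\begin{lemma}\label{lem:concave}
If $h\preceq\tilde h$, then $G(h)\le G(\tilde h)$ and $V(h)\ge V(\tilde h)$. The second inequality also holds if $h$ and $\tilde h$ are nondecreasing and $\int_0^ah\ge\int_0^a\tilde h$ for all $a$.
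\end{lemma}

\begin{proof}
Fix survival probabilities $x_1,\dots,x_n$. Let $N$ count all survivors, and let $N'$ count those other than player 1. For a convex function $\varphi$,
$$\E\varphi(N)=\E\varphi(N')+\int_{1-x_1}^1\E[\varphi(N'+1)-\varphi(N')\mid f_1=t]\,dt.$$
The integrand is nondecreasing in $t$ by Definition~\ref{def:positive}(ii). Hence $\E\varphi(N)$ is concave in $x_1$, and by symmetry in each $x_i$. It is also nondecreasing if $\varphi$ is. Take $\varphi(N)=(1-N)_+$ for $1-G$ and $\varphi(N)=(N-2)_+$ for $V$, and replace $h$ by $\tilde h$ for one player at a time.
\end{proof}

\begin{lemma}\label{lem:compare}
If $0<\theta\le1$ and $\theta v_0\le v$, then $M(p)\ge M_0(\theta p)$ for all $p$, and $V(s)\ge V(s_0^\theta)$.
\end{lemma}

\begin{proof}
Let $\tilde s(a):=\theta s_0(\theta a)$, so that $\int_0^p\tilde s=M_0(\theta p)$. Replace each value $\theta x$ of $\tilde s^p$ by $x$ with probability $\theta$, and by $0$ otherwise. This preserves the conditional mean and produces the distribution of $s_0^{\theta p}$. Hence
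\begin{equation}\label{eq:spread}
\tilde s^p\preceq s_0^{\theta p}.
\end{equation}

For the first claim we may assume $\theta v_0<v$, by continuity in $\theta$. Since $G(s^p)\le nM(p)$ and $\Gamma\ge0$, we have $M(p)\ge vp/c$. Since $s_0(0)=v_0/c$, it follows that $M(p)>M_0(\theta p)$ for small $p>0$.

Suppose that equality occurs at some $p>0$, and take the smallest such $p$. The criterion above and \eqref{eq:spread} give $s^p\preceq\tilde s^p\preceq s_0^{\theta p}$. By Lemma~\ref{lem:concave} and $\Gamma_0\equiv0$,
$$vp\le\tfrac1nG(s^p)+PM(p)\le\tfrac1nG(s_0^{\theta p})+PM_0(\theta p)=\theta v_0p,$$
a contradiction. This proves the first claim. Together with \eqref{eq:spread} at $p=1$ and Lemma~\ref{lem:concave}, it gives $V(s)\ge V(\tilde s)\ge V(s_0^\theta)$.
\end{proof}

\subsection{The number of survivors}

Let $\beta$ be the probability, under $\mu_0$, that at least two of the players $2,\dots,n$ survive. We bound $\beta$ by means of an inequality in one variable.

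\begin{lemma}\label{lem:measure}
For every $n\ge3$ there is a finite positive measure $\nu$ on $[0,1]$ with $\int(1-t)\,\nu(dt)=1-1/n$ such that, for all $y\in[0,1]$,
$$1-y^{n-1}-(n-1)y^{n-2}(1-y)\le\int\big(1-(y+t)^n\big)_+\,\nu(dt).$$
\end{lemma}

\begin{proof}
See \ref{app:measure}.
\end{proof}

\begin{proposition}\label{prop:beta}
We have $\beta\le(n-1)v_0$.
\end{proposition}

\begin{proof}
For $n=2$ we have $\beta=0$, so let $n\ge3$. Let $Y$ be the probability that a given player fails under $\mu_0$, conditionally on $Z$. The conditional probability that this player survives with a label at most $1-t$ is at least $1-Y-t$. Players are independent given $Z$, so
$$\E\big(1-(Y+t)^n\big)_+\le G(s_0^{1-t})\le nv_0(1-t),$$
where the second inequality comes from $\Gamma_0\equiv0$. The left side of the inequality in Lemma~\ref{lem:measure}, taken at $y=Y$, has expectation $\beta$. Integrating against $\nu$ gives the result.
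\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Put $d:=\bar r_0-\bar r=M(1)-M_0(1)$.

Suppose first that $u\ge u_0$. Lemma~\ref{lem:compare} with $\theta=1$ gives $M\ge M_0$. This proves $d\ge0$ and, by the criterion above, the statement on $\psi$. If $d=0$, then $s\preceq s_0$, so $G(s)\le G(s_0)$, and $\Gamma(1)=\Gamma_0(1)=0$ gives $u\le u_0$. Hence $d>0$ when $u>u_0$.

Suppose now that $u\le u_0$, and let $\theta:=v/v_0\in(0,1]$. Write $N:=N(s)$. Taking expectations in $N=(N-2)_++\min(N,2)$ gives
$$nM(1)=V(s)+2-2\Pr[N=0]-\Pr[N=1].$$
By symmetry, \eqref{eq:rent} reads $u-\eta=\Pr[N=0]+\frac1n\Pr[N=1]$. Also, $\Gamma(1)=0$ reads $\Pr[N=0]=1-nv+nPM(1)$. We eliminate the two probabilities and subtract the same equation for $\mu_0$:
\begin{equation}\label{eq:balance}
\big(1-(n-2)P\big)\,d=\eta+(n-1)(v_0-v)-\frac{V(s_0)-V(s)}n.
\end{equation}

Passing from $s_0$ to $s_0^\theta$ removes the survivors with labels above $\theta$. Each removal lowers $(N-2)_+$ by at most one, and only if the removed player had at least two surviving rivals under $s_0$. A player's label is independent of the survival of the rivals. With Lemma~\ref{lem:compare}, we obtain
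$$V(s_0)-V(s)\le V(s_0)-V(s_0^\theta)\le n(1-\theta)\beta.$$
Since $v_0-v=(1-\theta)v_0$, equation \eqref{eq:balance} and Proposition~\ref{prop:beta} give
\begin{equation}\label{eq:final}
\big(1-(n-2)P\big)\,d\ \ge\ \eta+(1-\theta)\big((n-1)v_0-\beta\big)\ \ge\ \eta.
\end{equation}

If $(n-2)P<1$, this proves $d\ge0$. Otherwise, suppose that $d<0$. Lemma~\ref{lem:compare} gives $0<-d\le M_0(1)-M_0(\theta)\le1-\theta$. Then \eqref{eq:final} implies
$$(n-2)P-1\ge(n-1)v_0-\beta\ge(n-1)P-1,$$
which contradicts $P>0$. Thus $d\ge0$ in all cases, and \eqref{eq:final} excludes $d=0$ when $\eta>0$.
\end{proof}

\begin{remark}
Two symmetric frictionless equilibria have the same average risk, since each can serve as $\mu_0$. By the strict part of the theorem, they have the same payoff. Lemma~\ref{lem:compare} with $\theta=1$, applied in both directions, shows that they coincide.
\end{remark}

\subsection{Related works}

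One group of papers solves frictionless games. With independent failures, the CfR game is close to the games of boldness of \citet{henig} and to the silent duels of \citet{alpern} and \citet{hilhorst}. With two players, it is a contest with spillovers, a class studied by \citet{baye} and, through integral equations, by \citet{betto}. These works keep the rule that selects the winner fixed.

A second group varies the rule in contests without failure. The logistic rule is that of \citet{hirshleifer}. \citet{ewerhart} bound the rent that it leaves to two players, and our upper bound on $\eta$ in \ref{app:logit} is of the same kind. Ceilings can raise spending when valuations differ \citep{che} or when costs are convex \citep{gavious}. \citet{fang} show that fiercer competition disperses effort, which lowers its mean under convex costs. In our game the players are identical and the expected penalty is linear. The curvature comes from the dependence between failures, so it varies with the rivals' strategies.

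A third group supplies tools. The constraint $\Gamma\ge0$ comes from \citet{border}, and \citet{kleiner} develop its connection with majorization. In an auction, the upper bound in this constraint depends only on the mass of the set of types. Here it is $G(s^p)$, which depends on the unknown strategy. Lemma~\ref{lem:compare} deals with this feedback.

\section{Economic policy implications}

\subsection{Transparency}

\citet{abraham} models transparency and easier transfers of contracts as reductions in friction. Under positive dependence, Theorem~\ref{thm:main} bounds what such a reform can do in a symmetric equilibrium. As long as it changes only the choice rule, the expected number of failures cannot exceed $n\bar r_0$. This bound requires no model of customer behavior. It is a comparison with the frictionless market, and we do not claim that risk is monotone in the level of friction.

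\subsection{Ceilings and joint failure}

Ceilings on deposit rates have been advocated because they protect the rents that make banks prudent \citep{hellmann}. Our results show that the rent matters in the CfR game too. By \eqref{eq:joint}, a rule that lowers the average risk of two firms without creating a rent must raise their probability of joint failure. Theorem~\ref{thm:dichotomy} gives such a rule for every $\rho\in(0,1)$: both firms settle at the ceiling, so they tend to fail together. Individual failure rates are then a misleading measure of the policy's success.

\section{Conclusion}

We compared the symmetric equilibria of the CfR game across all anonymous rules that reward a survivor. When failures are positively dependent through a common factor, the frictionless market maximizes average risk for any number of players. With two players and Gaussian shocks, the sign of the correlation decides which of the two effects attributed to frictions holds for all rules. Both hold for all rules only under independence, although both hold under small logistic frictions.

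Our arguments do not cover asymmetric equilibria, unequal penalties, or negative dependence among three or more players.

\appendix

\section{Proof of Proposition \ref{prop:frictionless}}
\label{app:frictionless}

Fix $b\in(1/c,1)$, and let $\alpha:=\Pr[f_i\ge b\text{ for all }i]$. Under positive dependence, Jensen's inequality gives $\alpha\ge(1-b)^n>0$. In the Gaussian model with $|\rho|<1$, we also have $\alpha>0$.

\paragraph{No atoms}
Let $\mu$ be a symmetric frictionless equilibrium, either on $[0,1]$ or on a finite grid containing $0$. It is concentrated on $[0,1/c]$. Take an interval $[x,x']$ of mass $m>0$ and an available action $r'\in(x',b]$. Suppose that a player replaces every action in this interval by $r'$.

Conditionally on such an action, the additional failures cost at most $c(r'-x)$, and the change does no harm in any other event. If all rivals also lie in the interval and all shocks are at least $b$, the winning probability rises from $1/n$ to $1$. Therefore
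\begin{equation}\label{eq:atoms}
\tfrac12\alpha m^{n-1}\le c(r'-x).
\end{equation}
On $[0,1]$, letting $r'$ decrease to $x=x'$ shows that there are no atoms.

\paragraph{Existence}
Every finite symmetric game has a symmetric equilibrium \citep{nash}. Take one, $\mu_j$, on the grid of multiples of $1/j$, and pass to a subsequence that converges weakly to some $\mu_0$. By \eqref{eq:atoms}, $\mu_0$ is atomless.

A player's payoff is bounded, and it is continuous at profiles where that player ties with nobody. Hence the equilibrium payoffs converge to the payoff of $\mu_0$ against itself. For the same reason, if grid points $r_j$ tend to $r$, the payoff of $r_j$ against $\mu_j$ tends to that of $r$ against $\mu_0$. The equilibrium inequalities pass to the limit.

\paragraph{Properties}
Against an atomless equilibrium, the payoff is continuous in the player's own risk, so it equals $u$ on the whole support. It is strictly decreasing on any interval of zero mass. No such interval can have its right endpoint in the support, so the support is an interval $[0,r_{max}]$.

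Risk $r_{max}$ wins whenever it survives, which gives $u=1-cr_{max}$, or $c(1-r_{max})=v$. Risk $0$ wins exactly when all rivals fail, which gives $\eta=0$. The survivor with the lowest label wins almost surely, so $\Gamma\equiv0$ by Proposition~\ref{prop:constraints}.\qed

\section{Proof of Theorem \ref{thm:logit}}
\label{app:logit}

Here $C$ denotes positive constants that depend only on $P$ and $\rho$. Let $\sigma(x):=1/(1+e^{-x})$ and $A(r,q):=K(1-r,1-q)$. The payoff of risk $r$ against $\mu$ is
$$U(r)=1-cr-\int A(r,q)\,\sigma\Big(\frac{q-r}\tau\Big)\,\mu(dq).$$
The function $A$ is nonincreasing and $1$-Lipschitz in $r$. Hence $U$ is Lipschitz, and almost everywhere
$$J-c\le U'\le J-P,\qquad J(r):=\frac1\tau\int A(r,q)\,\sigma'\Big(\frac{r-q}\tau\Big)\,\mu(dq).$$
The function $J$ is continuous, and $U$ is maximal on the support of $\mu$. At a point $r$ of the support, we therefore have $J(r)\le c$, and also $J(r)\ge P$ if $r>0$.

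Since $A\ge A(1/c,1/c)>0$ on $[0,1/c]^2$, the bound $J(r)\le c$ gives $\mu([r-\tau,r+\tau])\le C\tau$ at every point of the support. Thus
\begin{equation}\label{eq:mass}
\text{every interval of length $\tau$ has mass at most $C\tau$.}
\end{equation}

\paragraph{The slack}
If labels $a\le p<b$ both survive, $b$ wins with probability at most $e^{-(s(b)-s(a))/\tau}$. By Proposition~\ref{prop:constraints} and \eqref{eq:mass},
$$\Gamma(p)\le\int_0^pe^{-(s(p)-s(a))/\tau}\,da\int_p^1e^{-(s(b)-s(p))/\tau}\,db\le C\tau^2.$$
Hence $|X|\le C\tau^2$.

\paragraph{The rent}
For small $\tau$, \eqref{eq:mass} shows that the support contains positive points. Let $r_1$ be their infimum. Since $\sigma'(x)\le e^{-|x|}$, \eqref{eq:mass} gives $J(r)\le Ce^{-\min(r,r_1-r)/\tau}$ on $[0,r_1]$. Therefore
$$0\le u-U(0)=U(r_1)-U(0)\le C\tau-Pr_1.$$
It follows that $r_1\le C\tau$ and $u-U(0)\le C\tau$. By \eqref{eq:mass} again,
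$$U(0)-\bar r=\int(1-q)\,\sigma(-q/\tau)\,\mu(dq)\le C\tau.$$
Adding these bounds gives $\eta\le C\tau$.

For the lower bound, choose a point $r\in(0,r_1+\tau]$ of the support. We have $A(r,q)\le1-q$ and $\sigma'((r-q)/\tau)\le e^{r/\tau}\sigma(-q/\tau)$. Hence
$$P\le J(r)\le\frac{e^{r/\tau}}\tau\,\big(U(0)-\bar r\big)\le\frac{C\eta}\tau.$$
So $\eta$ has order $\tau$, and \eqref{eq:identity} proves the two pairs of inequalities.

\paragraph{The ratio}
By \eqref{eq:identity}, the ratio equals $\Lambda+X/(u-u_0)=\Lambda+O(\tau)$. Along any sequence $\tau\to0$, Helly's theorem gives a subsequence on which $s$ converges pointwise. The limit satisfies \eqref{eq:two} with $\Gamma\equiv0$ and $v=v_0$. By the remark after Theorem~\ref{thm:identity}, it equals $s_0$ on $(0,1)$.

Hence $k(a,b)$ tends to $\partial_1K(s_0(a),s_0(b))$. By dominated convergence, each iterate of \eqref{eq:weight} converges pointwise. The contraction ratio does not depend on $\tau$, so $\Lambda$ tends to the integral $\Lambda_0$ of the solution for this limiting kernel.\qed

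\section{Proof of Lemma \ref{lem:measure}}
\label{app:measure}

Write $z:=1-y$. We define $\nu$ by $\nu([0,t])=1-\Pi(t)$, where $\Pi\le1$ is continuous and nonincreasing with $\int_0^1\Pi=1/n$. Then $\int(1-t)\,\nu(dt)=1-1/n$. By Fubini's theorem, the required inequality is equivalent to
\begin{equation}\label{eq:target}
n\int_y^1x^{n-1}\Pi(x-y)\,dx\le H(y):=y^{n-2}z\,(n-1+y).
\end{equation}

\paragraph{The cases $n=3$ and $n=4$}
For $n=3$, take $\Pi(t)=1-\frac43t$. The right side of \eqref{eq:target} exceeds the left side by $\frac13yz^2(2+y)\ge0$.

For $n=4$, take $\Pi(t)=\frac98(1-t)^2-\frac18$. The difference is
$$z^2(1+y)\left(\frac{y^2}{1+y}+\frac{1+y}8-\frac34yz-\frac3{40}z^3\right).$$
Using $1+y\le2$ and $z^3\le z^2$, the bracket is at least $(2-19y+47y^2)/40$. This is positive because $19^2<8\cdot47$.

\paragraph{The case $n\ge5$: a differential inequality}
Take
$$\Pi(t)=(1-2t)_+^{\lambda/2}-\varepsilon,\qquad\lambda:=n-\tfrac52,\qquad\varepsilon:=\frac1{n(2n-1)}.$$
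Then \eqref{eq:target} states that $g:=H+\varepsilon(1-y^n)-I$ is nonnegative, where
$$I(y):=n\int_y^1x^{n-1}(1+2y-2x)_+^{\lambda/2}\,dx.$$
Let $\mathcal Lg:=-(1+2y)g'(y)+(2n+\lambda)g$. Since $g(1)=0$, it suffices to prove $\mathcal Lg\ge0$, for then $(1+2y)^{-n-\lambda/2}g$ is nonincreasing.

Substituting $x=(1+2y)\xi$ in $I$ and differentiating gives
$$\mathcal LI=2n(1-2z)_+^{\lambda/2}+ny^{n-1}.$$
Next, $\mathcal L(1-y^n)=2n+\lambda+ny^{n-1}-\lambda y^n\ge2n+\lambda$. Finally, put $e_j:=y^{n-j}z^j$. We have $H=ne_1+(n-1)e_2$, $y^{n-1}=e_0+e_1$, and
$$\mathcal Le_j=3j\,e_{j-1}+\big(4j-\tfrac52\big)e_j-(n-j)e_{j+1}.$$
Hence $\mathcal LH-ny^{n-1}=\sum_{j=0}^3q_je_j$, with
\begin{align*}
q_0&=2n,&q_1&=\tfrac{13}2n-6,\\
q_2&=-(n-1)\big(n-\tfrac{11}2\big),&q_3&=-(n-1)(n-2).
\end{align*}
It remains to prove that, for $0\le z\le1$,
\begin{equation}\label{eq:D}
D(z):=2n(1-2z)_+^{\lambda/2}-\sum_{j=0}^3q_je_j\ \le\ \kappa:=\varepsilon(2n+\lambda)=\frac{6n-5}{2n(2n-1)}.
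\end{equation}
We will use the two bounds $\kappa\ge4/(3n)$ and $\lambda\kappa\ge(6n-17)/(4n)$.

\paragraph{The range $z\ge1/2$}
For $n\ge10$, we have $e_2,e_3\le2^{-n}$ on this range. Thus
$$nD\le n(n-1)\big(2n-\tfrac{15}2\big)2^{-n}.$$
The right side decreases with $n$ and equals $1125/1024<4/3$ at $n=10$.

For $5\le n\le9$ and $z<1$, write $z/y=1+w$ with $w\ge0$. Then
$$(4-3nD)(2+w)^n=4(2+w)^n+3n\sum_{j=0}^3q_j(1+w)^j.$$
The first coefficients of this polynomial are given below. All further coefficients are nonnegative.
\begin{center}
\begin{tabular}{|c|rrrrrr|}
\hline
$n$&$1$&$w$&$w^2$&$w^3$&$w^4$&$w^5$\\
\hline
5&525.5&237.5&$-190$&$-20$&40&4\\
6&661&192&$-165$&280&240&48\\
7&816.5&353.5&609&1610&1120&336\\
8&1084&1336&3724&6160&4480&1792\\
9&1683.5&4585.5&13140&19992&16128&8064\\
\hline
\end{tabular}
\end{center}
The inequality of arithmetic and geometric means gives
$$190w^2\le525+40w^4,\quad20w^3\le237w+4w^5,\quad165w^2\le661+240w^4.$$
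So the polynomial is nonnegative, and $D\le4/(3n)$. The point $z=1$ follows by continuity.

\paragraph{The range $z<1/2$}
Since $D(0)=0$, it suffices to check \eqref{eq:D} at critical points in $(0,1/2)$. The operator $\mathcal M:=(1-2z)\frac d{dz}+\lambda$ annihilates $(1-2z)^{\lambda/2}$ and satisfies
$$\mathcal Me_j=j\,e_{j-1}-\tfrac52e_j+(n-j)e_{j+1}.$$
At a critical point, $\lambda D=\mathcal MD$. This gives
$$\lambda D=-(m_0e_0+m_1e_1+m_2e_2)+(n-1)(n-2)\big((n-8)e_3+(n-3)e_4\big),$$
where
$$m_0=\tfrac32(n-4),\qquad m_1=4-\tfrac{13}4n,\qquad m_2=(n-1)\big(6n-\tfrac{55}4\big).$$
For $n\ge5$, we have $m_0\ge\frac32$, $m_2\ge4(n-1)^2$ and $|m_1|\le\frac{13}4(n-1)$. Thus $m_1^2\le4m_0m_2$ and $m_0e_0+m_1e_1+m_2e_2\ge0$. It now suffices to show that
\begin{equation}\label{eq:last}
(n-1)(n-2)\big((n-8)e_3+(n-3)e_4\big)\le\frac{6n-17}{4n}.
\end{equation}

For $n=5,6,7$, we have $e_4\le e_3$ and $e_4\le2^{-n}$ on this range. The left side of \eqref{eq:last} is then at most $0$, $20/64$ and $90/128$ respectively. The right side is $13/20$, $19/24$ and $25/28$.

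For $n\ge8$, let $b_j:=\binom nje_j$. The left side equals $(6(n-8)b_3+24b_4)/n$. The standard Stirling bound $b_j\le\sqrt{n/(2\pi j(n-j))}$ shows that $b_3$ and $b_4$ are at most $\sqrt{n/(6\pi(n-3))}$. Inequality \eqref{eq:last} therefore follows from
$$\frac{16}{6\pi}\cdot\frac n{n-3}\le\frac78\Big(1+\frac3{n-3}\Big)\le1+\frac7{3(n-4)}\le\Big(\frac{6n-17}{6n-24}\Big)^2.$$
This proves \eqref{eq:D}, and the lemma.\qed

\end{document}
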